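\documentclass[aps,11pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools,dsfont,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\medskip}

\newcommand{\nc}{\newcommand}
\nc{\bra}[1]{\langle#1|}
\nc{\ket}[1]{|#1\rangle}
\nc{\ketbra}[2]{|#1\rangle\!\langle#2|}
\nc{\proj}[1]{|#1\rangle\!\langle#1|}
\nc{\tr}{\operatorname{Tr}}
\nc{\supp}{\operatorname{supp}}
\nc{\ox}{\otimes}
\nc{\1}{\mathds{1}}
\nc{\Kov}{K_{\operatorname{ov},2}}
\nc{\Eov}{E_{\operatorname{ov},2}}
\nc{\cA}{\mathcal{A}}\nc{\cB}{\mathcal{B}}\nc{\cE}{\mathcal{E}}
\nc{\cF}{\mathcal{F}}\nc{\cK}{\mathcal{K}}\nc{\cL}{\mathcal{L}}
\nc{\cM}{\mathcal{M}}\nc{\cN}{\mathcal{N}}\nc{\cR}{\mathcal{R}}
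\nc{\cU}{\mathcal{U}}\nc{\cX}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}

\title{\Large The overhead of probabilistic key distillation\\ under two-extendible operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unextendibility of entanglement limits how cheaply a perfect secret key can be distilled. Wang, Wang, and Wilde showed that selective two-extendible operations consume on average at least $k/E^u$ copies of a state to produce $k$ private bits, where $E^u$ is the unextendible entanglement. In this paper, we sharpen this bound for general states and find the optimal constant for a family of mixed states. First, for every finite-dimensional state, we show that secret key and entanglement have the same overhead, and we replace $E^u$ by a convex program whose value is never larger. Second, we consider states for which Bob can predict the outcome of a basis measurement by Alice. If the distinct conditional states of the eavesdropper are linearly independent, we determine the asymptotic overhead per bit exactly, by a variational formula that involves one copy of the state. Without linear independence, the formula is correct within a factor of two, and we characterize when the overhead is finite. The achievability proof uses an extension theorem for holomorphic functions.
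\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Entanglement cannot be shared freely among many parties~\cite{Werner89,DPS04}. This property, called unextendibility, gives converse bounds for tasks performed with local operations and one-way classical communication (1-LOCC). Such bounds usually hold for the larger class of two-extendible operations~\cite{KDWW19}, which has a semidefinite description.

One such task is the probabilistic distillation of a perfect secret key. A protocol acts on $n$ copies of $\rho_{AB}$ and announces success with probability $q$, in which case it must output exactly $k$ private bits. The least value of $n/q$ under selective two-extendible operations is the overhead $\Kov(\rho,k)$. Wang, Wang, and Wilde~\cite[Sec.~V\,B]{WWW24} proved that
\begin{equation}\label{eq:old}
\Kov(\rho,k)\ge \frac{k}{E^u(\rho)},
\end{equation}
where $E^u$ is the unextendible entanglement induced by the relative entropy. They showed that the bound is attained by erased states, and they asked how closely their distillation bounds can be approached in general. Singh and Wilde~\cite{SW24} later showed that the one-way overhead is infinite for the super two-extendible states, which include all states of full rank.

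In this work, we improve both results and give matching protocols for a family of states. Our contributions are the following.
\begin{enumerate}
\item For every state, the optimal success probability is a semidefinite program (SDP), which is the same for secret key and for entanglement. The bound~\eqref{eq:old} holds with $E^u$ replaced by a convex program $E^h\le E^u$ that vanishes on super two-extendible states (Section~\ref{sec:general}).

\item Our main result concerns \emph{raw-key states}, for which Bob can predict the outcome $x$ of a basis measurement by Alice while an eavesdropper holds a state $\sigma_x$. Pure states and maximally correlated states are of this type. We define a single-copy quantity $E^b$ and prove that, if the distinct $\sigma_x$ are linearly independent, then
\[
\Kov(\rho,k)\ge\frac{k}{E^b(\rho)}\quad\text{for all }k,
\qquad
\lim_{k\to\infty}\frac{\Kov(\rho,k)}{k}=\frac1{E^b(\rho)}.
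\]
For arbitrary raw-key states, we find the asymptotic overhead within a factor of two and give a necessary and sufficient condition for it to be finite (Section~\ref{sec:raw}).

\item We evaluate the formula for maximally correlated states with a flat spectrum and linearly independent $\sigma_x$. Their asymptotic overhead is exactly twice the bound~\eqref{eq:old} (Section~\ref{sec:examples}).
\end{enumerate}
All our lower bounds on the overhead also hold for 1-LOCC. Our protocols are two-extendible, and we do not claim that 1-LOCC can implement them. We do not determine the asymptotic overhead of a general state.

\begin{remark}[Comparison with earlier work]
The closest results are those of~\cite{WWW24,SW24} described above. The channel version of~\eqref{eq:old} in~\cite{SW24b} uses the Belavkin--Staszewski relative entropy and does not tighten the bound for states. The papers~\cite{SW24c,SHPW25} give converse bounds for distillation with nonzero error.

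Several of our tools have earlier sources. Overlaps of privacy tests~\cite{WTB17} with a common sender were studied in~\cite{SHPW25,Wilde26}, and twirled two-extendible channels in~\cite{HSW23}. The operator space $\cM_\rho$ below is an analogue of the noncommutative graph of~\cite{DSW13}. For pure, distinct $\sigma_x$, our one-shot condition asks for a reweighting of vectors with small leverage scores, a problem studied by Cohen \emph{et al.}~\cite{CLMMPS15}. The extension of polynomials with subexponential loss, used in Appendix~\ref{app:envelope}, goes back to Zhang~\cite{Zhang95} and Bost~\cite{Bost04}; see also~\cite{Finski22}.
\end{remark}

\section{Preliminaries}

\subsection{Notations}

All systems are finite dimensional, and logarithms have base two. We write $\cL(A)$ for the linear operators on $A$ and omit tensor factors of the identity. The support projector of the state $\rho_{AB}$ under discussion is $\Pi$, and $\Pi^\perp\coloneqq\1-\Pi$. For an operator $P$ on $AB$, we let $P_1$ and $P_2$ denote $P_{AB_1}$ and $P_{AB_2}$, both acting on $AB_1B_2$. The maximally entangled state of Schmidt rank $K$ is $\Phi^K$. Throughout, $k$ is a positive integer, and
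\[
K\coloneqq2^k,\qquad s\coloneqq1/K .
\]
We use the convention $1/0=\infty$. Products, powers, inequalities, and infima of nonnegative vectors are taken entrywise, and $1_S$ is the indicator vector of a set $S$.

\subsection{Two-extendible operations and the overhead}

We use the definitions of~\cite{WWW24}. A completely positive (CP) map $\cE_{AB\to A'B'}$ is \emph{two-extendible} if there is a CP map $\cN_{AB_1B_2\to A'B_1'B_2'}$ that is covariant under swapping Bob's two systems and satisfies $\tr_{B_2'}\circ\,\cN=\cE\circ\tr_{B_2}$. A \emph{selective two-extendible operation} is a family of such maps whose sum preserves the trace.

A private state~\cite{HHHO05} with $k$ private bits has the form
\begin{equation}\label{eq:private}
\gamma=\frac1K\sum_{i,j=0}^{K-1}\ketbra{ii}{jj}_{\hat A\hat B}\ox U_i\vartheta_{A'B'}U_j^\dagger ,
\end{equation}
where $\vartheta$ is a state and the $U_i$ are unitaries. Let $q_k(\rho)$ be the supremum of the probabilities with which selective two-extendible operations turn $\rho$ into such a state. Then
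\[
\Kov(\rho,k)=\inf_{n\ge1}\frac{n}{q_k(\rho^{\ox n})}.
\]
The overhead $\Eov(\rho,k)$ is defined in the same way with target $\Phi^K$.

Let $\cF_\rho$ be the set of marginals $\omega_{AB_2}$ of states $\omega_{AB_1B_2}$ with $\omega_{AB_1}=\rho$. The unextendible entanglement is
\[
E^u(\rho)\coloneqq\frac12\min_{\omega\in\cF_\rho}D(\rho\|\omega),
\]
where $D$ is the quantum relative entropy. The state $\rho$ is \emph{super two-extendible}~\cite{SW24} if some $\omega\in\cF_\rho$ has $\supp\omega\subseteq\supp\rho$.

\section{Overhead for general states}\label{sec:general}

\subsection{Optimal success probability}

An exact protocol must work on every vector in the support of its input. The resulting linear constraints are described by the \emph{marginal space}
\[
\cM_\rho\coloneqq\operatorname{span}\{\tr_B\ketbra uv:\ u,v\in\supp\rho\}\subseteq\cL(A),
\]
which satisfies $\cM_{\rho^{\ox n}}=\cM_\rho^{\ox n}$. The next two statements are proved in Appendix~\ref{app:sdp}.

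\begin{lemma}[Constraints on exact protocols]\label{lem:constraints}
Suppose that a selective two-extendible operation turns $\rho_{AB}$ into $k$ private bits with probability $q$. Then there are operators $M_A$ and $P_{AB}$ such that $\tr[M\rho]=q$ and
\begin{gather}
0\le P\le M\le\1,\qquad (M-P)\Pi=0,\label{eq:c1}\\
\tr[PY]=s^2\tr[MY]\quad\text{for all }Y\in\cM_\rho\ox\cL(B).\label{eq:c2}
\end{gather}
\end{lemma}

\begin{proposition}[Semidefinite characterization]\label{prop:sdp}
The probability $q_k(\rho)$ is the maximum of $\tr[M\rho]$ over all $M_A$, $P_{AB}$, and $X_{AB_1B_2}$ that satisfy~\eqref{eq:c1} and
\begin{equation}\label{eq:sdp}
\begin{pmatrix}P_1&X\\X^\dagger&P_2\end{pmatrix}\ge0,
\qquad
P_1+P_2-s(X+X^\dagger)\le(1-s^2)M .
\end{equation}
The maximum is attained by a protocol with output $\Phi^K$. In particular, $\Kov(\rho,k)=\Eov(\rho,k)$.
\end{proposition}

\subsection{Heralded unextendible entanglement}

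Lemma~\ref{lem:constraints} allows us to relax both arguments of the relative entropy in $E^u$.

\begin{definition}[Heralded unextendible entanglement]
For a bipartite state $\rho_{AB}$, let
\[
E^h(\rho)\coloneqq\frac12\min D(\tau_{AB}\|\omega_{AB}),
\]
where the minimum is over states with $\supp\tau\subseteq\supp\rho$, $\tau_A=\rho_A$, and $\omega\in\cM_\rho\ox\cL(B)$.
\end{definition}

This is a jointly convex program with semidefinite constraints. Like $E^u$, it can be approximated by SDPs~\cite{FSP19}.

\begin{theorem}[General lower bound]\label{thm:general}
For every bipartite state $\rho_{AB}$ and every $k$,
\[
\Kov(\rho,k)\ge\frac{k}{E^h(\rho)}\ge\frac k{E^u(\rho)} .
\]
Moreover, $E^h(\rho)=0$ if $\rho$ is super two-extendible.
\end{theorem}

\begin{proof}
Take a protocol on $\rho^{\ox n}$ with success probability $q$, and let $M,P$ be given by Lemma~\ref{lem:constraints}. Let $\tau,\omega$ be optimal for $E^h(\rho)$, and put $q'=\tr[M\omega^{\ox n}]$. The measurement $\{P,M-P,\1-M\}$ has distribution $(q,0,1-q)$ on $\tau^{\ox n}$ by~\eqref{eq:c1}. It has distribution $(s^2q',(1-s^2)q',1-q')$ on $\omega^{\ox n}$ by~\eqref{eq:c2}. Data processing gives
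\[
2nE^h(\rho)\ge 2kq+q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}\ge2kq ,
\]
which proves the first inequality.

Every extension of $\rho$ is supported on $\supp\rho\ox B_2$, so that $\cF_\rho\subseteq\cM_\rho\ox\cL(B)$. Choosing $\tau=\rho$ now gives $E^h\le E^u$. If $\omega\in\cF_\rho$ is supported in $\supp\rho$, then $\tau=\omega$ is feasible and $E^h(\rho)=0$.
\end{proof}

\section{Overhead for raw-key states}\label{sec:raw}

\subsection{Raw-key states and the balancing rate}

\begin{definition}[Raw-key states]
A state $\rho_{AB}$ is a raw-key state if it has a purification $\psi_{ABE}$ with
\begin{equation}\label{eq:cq}
\psi_{AE}=\sum_{x\in\cX}p_x\proj x_A\ox\sigma_x ,
\end{equation}
where $\{\ket x\}$ is orthonormal, $p_x>0$, and the $\sigma_x$ are states. It is \emph{regular} if the distinct operators among the $\sigma_x$ are linearly independent.
\end{definition}

We fix such a decomposition, put $d=|\cX|$, and restrict $A$ and $E$ to the supports of $\psi_A$ and $\psi_E$. Equation~\eqref{eq:cq} says that $\ket\psi=\sum_x\sqrt{p_x}\ket x\ket{\phi_x}$ with $\phi_x\in B_x\ox E$, where the subspaces $B_x\subseteq B$ are mutually orthogonal.

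Pure states are regular, as are all raw-key states with $d=2$. Maximally correlated states $\sum c_{xx'}\ketbra{xx}{x'x'}$ are raw-key states with pure $\sigma_x$. If $d\le(\dim E)^2$, then almost every choice of the $\sigma_x$, pure or mixed, is regular. Both the raw-key property and regularity pass to tensor powers.

For a vector $y\ge0$ indexed by $\cX$, define $\sigma(y)\coloneqq\sum_xy_x\sigma_x$ and
\[
C_x(y)\coloneqq\sum_{x':\,\sigma_{x'}=\sigma_x}y_{x'},\qquad
T_x(y)\coloneqq\max\{c: c\,\sigma_x\le\sigma(y)\},\qquad
F(y)\coloneqq\sqrt{C(y)T(y)} .
\]
We use the same symbols on $\cX^n$, with $\sigma_{x^n}=\sigma_{x_1}\ox\cdots\ox\sigma_{x_n}$. Note that
\[
y_x\le C_x(y)\le T_x(y)\le\|y\|_1 .
\]
The maps $C$, $T$, and $F$ are monotone, positively homogeneous, and superadditive. They are also multiplicative under tensor products. For $T$, one inequality follows by tensoring operator inequalities, and the other by taking product vectors in $T_x(y)=\inf_e\bra e\sigma(y)\ket e/\bra e\sigma_x\ket e$.

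\begin{definition}[Balancing rate]\label{def:Eb}
Let $\cB$ be the smallest set of pairs $(y,t)$ that contains $(p,0)$ and that, together with $(y,t)$ and $(y',t')$, contains
\begin{equation}\label{eq:rules}
\left(y^\lambda y'^{\,1-\lambda},\ \lambda t+(1-\lambda)t'\right)\ \text{ for }\lambda\in[0,1],
\qquad
\left(\sqrt{C(y)T(y')},\ 1+\frac{t+t'}2\right).
\end{equation}
The balancing rate of the raw-key state $\rho$ is
\[
E^b(\rho)\coloneqq\inf_{(y,t)\in\cB,\ t>0}\frac{J(y)}t,
\qquad
J(y)\coloneqq\sum_xp_x\log\frac{y_x}{p_x}.
\]
\end{definition}

The definition involves only vectors in $\mathbb R^d$ and no tensor powers. Every $(y,t)\in\cB$ has $y\ge p$, so that $E^b\ge0$. The iterates $(F^t(p),t)$ belong to $\cB$, so that $E^b$ is finite. We can now state our main result.

\begin{theorem}[Asymptotic overhead]\label{thm:main}
If $\rho_{AB}$ is a regular raw-key state, then
\[
\Kov(\rho,k)\ge\frac k{E^b(\rho)}\quad\text{for all }k,
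\qquad
\lim_{k\to\infty}\frac{\Kov(\rho,k)}k=\frac1{E^b(\rho)} .
\]
In this case $q_{\lceil Rn\rceil}(\rho^{\ox n})$ tends to one for $0<R<E^b(\rho)$, and it tends to zero exponentially for $R>E^b(\rho)$. If $\rho_{AB}$ is an arbitrary raw-key state, then
\[
\Kov(\rho,k)\ge\frac k{2E^b(\rho)}\quad\text{for all }k,
\qquad
\limsup_{k\to\infty}\frac{\Kov(\rho,k)}k\le\frac1{E^b(\rho)} .
\]
\end{theorem}

\subsection{Reduction to balanced weights}

By filtering her system, Alice can replace $p$ by any weights $0\le w\le p$, with success probability $\|w\|_1$. For a real number $\beta\ge1$, we call $w$ \emph{$\beta$-balanced} if $F(w)\ge\beta w$. For regular states, balanced weights describe the one-shot problem up to one bit (proof in Appendix~\ref{app:oneshot}).

\begin{proposition}[One-shot bounds]\label{prop:oneshot}
Let $\rho_{AB}$ be a raw-key state.
\begin{enumerate}
\item[(a)] There is $0\le w\le p$ with $\|w\|_1=q_k(\rho)$ and $T(w)\ge Kw$. In particular, $w$ is $\sqrt K$-balanced. If $\rho$ is regular, then $w$ is $K$-balanced.
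\item[(b)] If $k\ge2$ and $0\le w\le p$ is $2K$-balanced, then $q_k(\rho)\ge\|w\|_1$.
\end{enumerate}
\end{proposition}

It remains to find how much weight a balanced vector below $p^{\ox n}$ can carry. Lowering the weight of one sequence can unbalance others, whose weights must then be lowered too. The rules~\eqref{eq:rules} record the product upper bounds that this process generates.

\begin{proposition}[Converse]\label{prop:converse}
If $0\le w\le p^{\ox n}$ is $\beta$-balanced, then
\begin{equation}\label{eq:mass}
\|w\|_1\le\beta^{-t}\|y\|_1^n\quad\text{for all }(y,t)\in\cB ,
\end{equation}
and $\|w\|_1\log\beta\le nE^b(\rho)$.
\end{proposition}

\begin{proof}
We claim that $w\le\beta^{-t}y^{\ox n}$ for all $(y,t)\in\cB$. This holds for $(p,0)$ and is preserved by the first rule. It is preserved by the second because
\[
w\le\beta^{-1}\sqrt{C(w)T(w)}\le\beta^{-1-(t+t')/2}\left(\sqrt{C(y)T(y')}\right)^{\ox n}.
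\]
Summing over sequences gives~\eqref{eq:mass}.

Let $0<q<\|w\|_1$ and $m=\lfloor qN\rfloor$. On $N$ blocks of length $n$, define
\[
w'=\sum_{I\subseteq\{1,\dots,N\},\ |I|\ge m}w^{\ox I}\ox(p^{\ox n}-w)^{\ox I^c}\le p^{\ox nN}.
\]
By multiplicativity and superadditivity, $w'$ is $\beta^m$-balanced. By the law of large numbers, $\|w'\|_1\to1$ as $N\to\infty$. Applying~\eqref{eq:mass} to $w'$ therefore gives $qt\log\beta\le n\log\|y\|_1$ for all $(y,t)\in\cB$. We use this for the pair $(y^\lambda p^{1-\lambda},\lambda t)$ and note that
\begin{equation}\label{eq:derivative}
\lim_{\lambda\downarrow0}\frac1\lambda\log\|y^\lambda p^{1-\lambda}\|_1=J(y).
\end{equation}
Hence $qt\log\beta\le nJ(y)$, and the second claim follows.
\end{proof}

The harder direction says that these product bounds are the only obstruction. Its main ingredient is that $C$ and $T$ commute with suitable infima of tensor powers, up to subexponential factors (proof in Appendix~\ref{app:envelope}).

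\begin{lemma}[Envelopes of tensor powers]\label{lem:envelope}
Let $\cA\subseteq(0,\infty)^\cX$ be nonempty, closed under weighted geometric means, and bounded below by a positive vector. Put $w=\inf_{a\in\cA}a^{\ox n}$. For every $\delta>0$ and all sufficiently large $n$,
\[
T(w)\ge2^{-\delta n}\inf_{a\in\cA}T(a)^{\ox n},
\qquad
C(w)\ge2^{-\delta n}\inf_{a\in\cA}C(a)^{\ox n}.
\]
\end{lemma}

The envelope in this lemma is strictly positive, whereas a balanced vector may have to vanish on some sequences. Appendix~\ref{app:achieve} deals with these sequences and proves the following.

\begin{proposition}[Achievability]\label{prop:achieve}
Let $\rho_{AB}$ be a raw-key state and $0<R<E^b(\rho)$. There are $2^{Rn}$-balanced vectors $0\le w^{(n)}\le p^{\ox n}$ with $\|w^{(n)}\|_1\to1$.
\end{proposition}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Apply Propositions~\ref{prop:oneshot}(a) and~\ref{prop:converse} to $\rho^{\ox n}$. They give $k\,q_k(\rho^{\ox n})\le nE^b$ in the regular case and $k\,q_k(\rho^{\ox n})\le2nE^b$ in general. These are the two lower bounds.

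If $R>E^b$, then~\eqref{eq:derivative} provides $(y,t)\in\cB$ with $\log\|y\|_1<tR$. In the regular case, Proposition~\ref{prop:oneshot}(a) and~\eqref{eq:mass} then give the exponential decay.

If $0<R<R'<E^b$, apply Proposition~\ref{prop:achieve} at rate $R'$ and then Proposition~\ref{prop:oneshot}(b). This shows that $q_k(\rho^{\ox n})\to1$ uniformly for $2\le k\le\lceil Rn\rceil$. Taking $n=\lceil k/R\rceil$ gives $\limsup_k\Kov(\rho,k)/k\le1/R$, and we let $R\uparrow E^b$. If $E^b=0$, the upper bound is trivial.\hfill$\blacksquare$

\subsection{Finiteness of the overhead}

Whether the overhead of a raw-key state is finite depends only on the supports of the $\sigma_x$.

\begin{corollary}[Finiteness criterion]\label{cor:finite}
For a raw-key state and any $k$, the overhead $\Kov(\rho,k)$ is finite if and only if there is a nonempty $S\subseteq\cX$ such that
\[
\supp\sigma_x\subseteq\sum_{x'\in S\setminus\{x\}}\supp\sigma_{x'}\quad\text{for all }x\in S.
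\]
In particular, a maximally correlated state has finite overhead if and only if $\operatorname{rank}\rho_{AB}<\operatorname{rank}\rho_A$.
\end{corollary}

\begin{proof}
Given $S$, the vector $w=p1_S$ has $T_x(w)>w_x$ on $S$. It is therefore $\beta$-balanced for some $\beta>1$, and Proposition~\ref{prop:oneshot}(b) applies to $w^{\ox n}$ for large $n$. The case $k=1$ follows by discarding an ebit.

Suppose that there is no such $S$. Removing one violating letter at a time, we can order $\cX$ and find vectors $e_x$ with $\sigma_xe_x\ne0$ and $\sigma_{x'}e_x=0$ for all $x'>x$. Let $w\ge0$ be a nonzero vector on $\cX^n$, and let $x^n$ be the lexicographically first sequence in its support. For $e=\bigotimes_je_{x_j}$ we have
\[
\bra e\sigma(w)\ket e=w_{x^n}\bra e\sigma_{x^n}\ket e>0 .
\]
Thus $T_{x^n}(w)=w_{x^n}$, and Proposition~\ref{prop:oneshot}(a) forces $q_k(\rho^{\ox n})=0$.

For pure $\sigma_x$, a set $S$ exists exactly when the corresponding vectors are linearly dependent.
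\end{proof}

\section{Examples}\label{sec:examples}

\textbf{Pure states:} Here $C_x(y)=T_x(y)=\|y\|_1$. Gibbs' inequality gives $J(T(y))\ge J(y)+H(p)$, with equality at $y=p$. Induction over~\eqref{eq:rules} gives $J(y)\ge tH(p)$ on $\cB$, so that $E^b=H(p)$. This is the rate of entanglement concentration~\cite{BBPS96}.

\textbf{Flat maximally correlated states:} For the following states, Theorem~\ref{thm:general} is asymptotically tight and~\eqref{eq:old} is too small by a factor of two.

\begin{proposition}\label{prop:flat}
Let $\rho=\Pi/r$ be a maximally correlated state of rank $r$ whose $d$ conditional states $\sigma_x$ are linearly independent. Put $I=H(p)-\log r$. Then $E^u(\rho)=I$ and $E^b(\rho)=E^h(\rho)=I/2$.
\end{proposition}

\begin{proof}
Write $\sigma_x=\proj{e_x}$. We have $C(y)=y$ and $T_x(y)=1/\bra{e_x}\sigma(y)^{-1}\ket{e_x}$, so that $\sum_xy_x/T_x(y)=r$. Gibbs' inequality gives $J(T(y))\ge J(y)+I$. Equality holds at $y=p$, because $\sigma(p)=\1/r$. By induction $J(y)\ge tI/2$ on $\cB$, with equality for $(F(p),1)$. Hence $E^b=I/2$.

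Theorems~\ref{thm:general} and~\ref{thm:main} imply $E^h\ge E^b$. By linear independence, $\cM_\rho$ contains all diagonal operators (see~\eqref{eq:Mraw}). The choice $\tau=\rho$ and $\omega=\sum_xp_x\proj{xx}$ then gives $E^h\le I/2$.

Every element of $\cF_\rho$ has the form $\omega=\sum_xp_x\proj x\ox\cR(\sigma_x)$ for a channel $\cR_{E\to B}$. The numbers $c_x=\bra x\cR(\sigma_x)\ket x$ satisfy $\sum_xc_x\le\tr\cR(\1)=r$. Twirling by $U\ox\bar U$ with diagonal $U$ fixes $\rho$ and dephases $\omega$. Therefore
\[
D(\rho\|\omega)\ge I-\sum_xp_x\log c_x\ge2I .
\]
Equality holds when $\cR$ is the measurement $\{rp_x\sigma_x\}_x$.
\end{proof}

An explicit family is $\rho=(\sum_x\proj{xx}-\proj\varphi)/(d-1)$, where $d\ge3$ and $\ket\varphi=\sum_x\sqrt{\mu_x}\ket{xx}$ is a unit vector with all $\mu_x>0$. Here $e_1,\dots,e_{d-1}$ form a basis in which $e_d$ has no zero coordinate, so the $\sigma_x$ are linearly independent. For $\varphi=\Phi^3$, the asymptotic overhead is $2/\log(3/2)\approx3.42$ copies per bit, while~\eqref{eq:old} gives about $1.71$.

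\textbf{Two-qubit states beyond the earlier no-go theorem:} Let $\rho=(1-\varepsilon)\Phi^2+\varepsilon\proj{01}$ with $0<\varepsilon<1$. The space $\cM_\rho$ contains $\1$, $\proj0$, $\ketbra10$, and $\ketbra01$. Hence $E^h(\rho)=0$, and the overhead is infinite.

As $\varepsilon\to0$, every limit point of elements of $\cF_\rho$ is a product state $(\1/2)\ox\omega_B$, whose weight on $\Pi$ is at most $3/4$. For small $\varepsilon$, the state is therefore not super two-extendible. The criterion of~\cite{SW24} does not apply to it, and the bound~\eqref{eq:old} is finite.

\textbf{A state with $E^b<E^h$:} The state $\rho=\frac23\Phi^2+\frac13\proj1_A\ox\proj2_B$ is a regular raw-key state with $\sigma_0=\proj0$ and $\sigma_1=\1/2$. Corollary~\ref{cor:finite} and Theorem~\ref{thm:main} give $E^b(\rho)=0$.

Here $\cM_\rho$ consists of the diagonal operators. The only state in $\cM_\rho\ox\cL(B)$ supported in $\supp\rho$ is $\proj1\ox\proj2$, and its marginal differs from $\rho_A$. Thus $E^h(\rho)>0$, and Theorem~\ref{thm:general} is not tight in general.

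\section{Concluding remarks}

We strengthened the overhead bound of~\cite{WWW24} for general states and found its optimal form for regular raw-key states. For arbitrary raw-key states, we found the asymptotic overhead within a factor of two and decided when it is finite.

Several questions remain. The infimum defining $E^b$ runs over derivations of unbounded depth, and we have no bound on the depth needed for a given accuracy. It would also be of interest to remove the factor of two for states that are not regular. Beyond raw-key states, our reduction to filters in a fixed basis is unavailable, and we know neither the asymptotic overhead nor a criterion for its finiteness.

\appendix

\section{Proofs of Lemma~\ref{lem:constraints} and Proposition~\ref{prop:sdp}}\label{app:sdp}

\emph{From a protocol to the constraints.}
Let $\cE$ be a two-extendible CP map with extension $\cN$ and $\cE(\rho)=q\gamma$, where $\gamma$ is as in~\eqref{eq:private}. If several outcomes of the operation count as success, we add the operators $M,P,X$ constructed below over those outcomes.

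The privacy test $\Gamma=s\sum_{i,j}\ketbra{ii}{jj}\ox U_iU_j^\dagger$ is a projector with $\tr[\Gamma\gamma]=1$. Put $\Sigma=\sum_i\proj{ii}_{\hat A\hat B_1}$. Direct multiplication gives
\[
\Gamma_1=\Sigma\Gamma_1\Sigma,\qquad
\Sigma\Gamma_2\Sigma=s\sum_i\proj{iii}_{\hat A\hat B_1\hat B_2},\qquad
\Gamma_1\proj{ii}_{\hat A\hat B_1}\Gamma_1=s\Gamma_1 .
\]
These identities and their swapped versions imply
\begin{equation}\label{eq:angle}
\Gamma_1\Gamma_2\Gamma_1=s^2\Gamma_1,\qquad\Gamma_2\Gamma_1\Gamma_2=s^2\Gamma_2 .
\end{equation}

The operator $\cN^\dagger(\1)$ equals both $\cE^\dagger(\1)_1$ and $\cE^\dagger(\1)_2$. It is therefore an operator $M\le\1$ on $A$ alone. Put $P=\cE^\dagger(\Gamma)$. Then $0\le P\le M$ and $\tr[P\rho]=\tr[M\rho]=q$, which gives~\eqref{eq:c1}.

Let $W$ be a Stinespring operator of $\cN$, so that $W^\dagger W=M$ and $W^\dagger\Gamma_iW=P_i$. By~\eqref{eq:c1} we have $(\1-\Gamma_1)W\Pi_1=0$. Hence~\eqref{eq:angle} gives
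\begin{equation}\label{eq:compress}
\Pi_1P_2\Pi_1=\Pi_1W^\dagger\Gamma_1\Gamma_2\Gamma_1W\Pi_1=s^2\Pi_1M\Pi_1 .
\end{equation}
The operators $\ketbra uv_{AB_1}\ox Z_{B_2}$ with $u,v\in\supp\rho$ span the operators on the range of $\Pi_1$. Taking traces against them shows that equality of the two ends of~\eqref{eq:compress} is equivalent to~\eqref{eq:c2}. This proves Lemma~\ref{lem:constraints}.

Next put $L_1=\Gamma_1W$, $L_2=s^{-1}\Gamma_1\Gamma_2W$, and $X=L_1^\dagger L_2$. Then $L_i^\dagger L_i=P_i$, so the block matrix in~\eqref{eq:sdp} is positive semidefinite. With $N=(\Gamma_1-\Gamma_2)^2$ we have
\[
P_1+P_2-s(X+X^\dagger)=W^\dagger NW .
\]
By~\eqref{eq:angle}, $N\Gamma_i=(1-s^2)\Gamma_i$. Thus $N^2=(1-s^2)N$ and $N\le(1-s^2)\1$. This proves~\eqref{eq:sdp}.

\emph{From the constraints to a protocol.}
Let $M,P,X$ satisfy~\eqref{eq:c1} and~\eqref{eq:sdp}. Factor the block matrix to obtain operators $L_1,L_2$, mapping into a common auxiliary space, with $L_i^\dagger L_i=P_i$ and $L_1^\dagger L_2=X$. On $\hat A\hat B_1\hat B_2$, write $\Phi=\Phi^K$ and define
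\[
\ket{f_1}=\ket\Phi_{\hat A\hat B_1}\ket0_{\hat B_2},\qquad
\ket{f_2}=\ket\Phi_{\hat A\hat B_2}\ket0_{\hat B_1}.
\]
Then $\Phi_1f_2=sf_1$, $\Phi_2f_1=sf_2$, and $\langle f_1|f_2\rangle=s$. The operator
\[
V=\frac{\ket{f_1}\ox(L_1-sL_2)+\ket{f_2}\ox(L_2-sL_1)}{1-s^2}
\]
therefore satisfies
\[
\Phi_iV=\ket{f_i}\ox L_i,\qquad
V^\dagger V=\frac{P_1+P_2-s(X+X^\dagger)}{1-s^2}\le M .
\]
Define the CP map
\[
\cN(Z)=\tr_{\rm aux}[VZV^\dagger]+\tr[(M-V^\dagger V)Z]\,\proj{011}.
\]
Both $\Phi_i$ annihilate $\ket{011}$, so that $\cN^\dagger(\1)=M$ and $\cN^\dagger(\Phi_i)=P_i$.

Twirl the output by $U\ox\bar U\ox\bar U$. For $i=1,2$, the marginal on $\hat A\hat B_i$ is then isotropic, and so it equals $\cE(Z_{AB_i})$, where
\[
\cE(Z)=\tr[PZ]\,\Phi+\tr[(M-P)Z]\,\frac{\1-\Phi}{K^2-1}.
\]
Averaging the twirled map with its swapped version preserves these marginals and makes it covariant. Thus $\cE$ is two-extendible, and $\cE(\rho)=\tr[M\rho]\,\Phi$ by~\eqref{eq:c1}. The failure branch $Z\mapsto\tr[(\1-M)Z]\proj{00}$ is two-extendible because $M$ acts on $A$ alone. The two branches sum to a channel, which completes the proof.

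\section{Proof of Proposition~\ref{prop:oneshot}}\label{app:oneshot}

The vectors in $\supp\rho$ are
\[
v_e=\bra e_E\ket\psi=\sum_x\sqrt{p_x}\,\ket x\ox b_x(e),
\qquad b_x(e)\in B_x,\quad\|b_x(e)\|^2=\bra e\sigma_x\ket e .
\]
Since $\tr_B\ketbra{v_e}{v_f}=\bra e\psi_{AE}\ket f$, we have
\begin{equation}\label{eq:Mraw}
\cM_\rho=\Big\{\sum_xp_x\tr[Z\sigma_x]\proj x:\ Z\in\cL(E)\Big\}.
\end{equation}

\emph{Part (a).}
Take $M,P$ from Lemma~\ref{lem:constraints} for an optimal protocol. Consider the local unitaries that multiply $\ket x_A$ by $e^{i\theta_x}$ and $B_x$ by $e^{-i\theta_x}$. They fix $\rho$ and preserve $\cM_\rho\ox\cL(B)$. After averaging over them, \eqref{eq:c1} and~\eqref{eq:c2} still hold and $M=\sum_xM_x\proj x$. Put $w_x=p_xM_x$, so that $\|w\|_1=q_k(\rho)$.

Fix $x$ and $e$ with $\sigma_xe\neq0$. Let $b=b_x(e)/\|b_x(e)\|$ and $\xi=\ket x\ox b$. Since $Pv_e=Mv_e$, the Cauchy--Schwarz inequality gives
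\[
M_x^2p_x\bra e\sigma_x\ket e=|\bra\xi P\ket{v_e}|^2\le\bra\xi P\ket\xi\,\bra e\sigma(w)\ket e .
\]
Let $Z$ satisfy $\tr[Z\sigma_{x'}]\ge0$ for all $x'$. Apply~\eqref{eq:c2} to $Y=\sum_{x'}p_{x'}\tr[Z\sigma_{x'}]\proj{x'}\ox\proj b$ to obtain
\[
p_x\tr[Z\sigma_x]\bra\xi P\ket\xi\le\tr[PY]=s^2\tr[Z\sigma(w)] .
\]
Together these inequalities give
\[
K^2w_x^2\,\tr[Z\sigma_x]\bra e\sigma_x\ket e\le\tr[Z\sigma(w)]\bra e\sigma(w)\ket e .
\]
The choice $Z=\proj e$ yields $T(w)\ge Kw$, and $C(w)\ge w$ then yields $F(w)\ge\sqrt Kw$. If $\rho$ is regular, we can choose $Z$ with $\tr[Z\sigma_{x'}]$ equal to one when $\sigma_{x'}=\sigma_x$ and zero otherwise. This yields $K^2w_x^2\le C_x(w)T_x(w)$.

\emph{A sufficient condition.}
Let $\rho$ be any state, and suppose that $P$ satisfies
\begin{equation}\label{eq:suff}
\Pi\le P\le\Pi+\frac{1-s}2\Pi^\perp,\qquad\Pi_1P_2\Pi_1=s^2\Pi_1 .
\end{equation}
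We claim that a two-extendible channel maps $\rho$ to $\Phi^K$.

Note that $P\Pi=\Pi$. For $u$ in the range of $\Pi_1$ and $v$ in the range of $\Pi_2$, it follows that
\[
\|\sqrt{P_2}(u+sv)\|^2=s^2\|u\|^2+s^2\|v\|^2+2s\operatorname{Re}\langle u|v\rangle=\|\sqrt{P_1}(su+v)\|^2 .
\]
Hence there is a unitary $U$ with $U\sqrt{P_2}(u+sv)=\sqrt{P_1}(su+v)$ for all such $u,v$. Put $L_1=\sqrt{P_1}$, $L_2=U\sqrt{P_2}$, and $X=L_1^\dagger L_2$. Then $L_2u=sL_1u$ and $L_1v=sL_2v$. The Hermitian operator
\[
G=P_1+P_2-s(X+X^\dagger)=L_1^\dagger(L_1-sL_2)+L_2^\dagger(L_2-sL_1)
\]
thus acts as $1-s^2$ on both ranges. For a unit vector $z$ orthogonal to both ranges,
\[
\bra zG\ket z\le(1+s)\bra z(P_1+P_2)\ket z\le1-s^2 .
\]
So $G\le(1-s^2)\1$, and the construction of Appendix~\ref{app:sdp} with $M=\1$ proves the claim.

\emph{Part (b).}
We may assume $w\neq0$. Alice applies the filter $\sum_x\sqrt{w_x/p_x}\proj x$, which succeeds with probability $\|w\|_1$. It leaves a raw-key state with weights proportional to $w$, on the letters with $w_x>0$. From now on $\rho$ and $\Pi$ refer to this state. It suffices to establish~\eqref{eq:suff} for it.

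Partition the letters into classes $g$ of equal $\sigma_x$, and let $\1_g=\sum_{x\in g}\proj x$. Define the unital CP map
\[
\Delta(Z_{AB})=\sum_g\1_g\ox\sum_{x\in g}\frac{w_x}{C_x(w)}\bra xZ\ket x .
\]
For $Q$ in its range, $\Delta(ZQ)=\Delta(Z)Q$ and $\Delta(QZ)=Q\Delta(Z)$. By~\eqref{eq:Mraw}, $\tr[ZY]=\tr[\Delta(Z)Y]$ for all $Y\in\cM_\rho\ox\cL(B)$. Therefore $\Delta(P)=s^2\1$ implies the second condition in~\eqref{eq:suff}.

The operators $\bra x\Pi\ket x$ are supported on the orthogonal subspaces $B_x$, and
\[
\|\bra x\Pi\ket x\|=\big\|\Pi\proj x\Pi\big\|=\max_e\frac{w_x\bra e\sigma_x\ket e}{\bra e\sigma(w)\ket e}=\frac{w_x}{T_x(w)} .
\]
Since $w$ is $2K$-balanced, $\|\Delta(\Pi)\|=\max_xw_x^2/F_x(w)^2\le s^2/4$.

On the Hermitian operators in the range of $\Delta$, consider the linear map
\[
\Theta(Q)=Q-\Delta(\Pi^\perp Q\Pi^\perp)=\Delta(\Pi)Q+Q\Delta(\Pi)-\Delta(\Pi Q\Pi).
\]
With respect to the operator norm, $\|\Theta\|\le3\|\Delta(\Pi)\|\le3/64$, since $s\le1/4$. Let $Q_0=s^2\1-\Delta(\Pi)$, which lies between $\frac34s^2\1$ and $s^2\1$. Put $Q=\sum_{j\ge0}\Theta^j(Q_0)$. Then $\Delta(\Pi^\perp Q\Pi^\perp)=Q_0$ and $\|Q-Q_0\|\le\frac3{61}s^2$, so that
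\[
0\le Q\le2s^2\1\le\frac{1-s}2\1 .
\]
The operator $P=\Pi+\Pi^\perp Q\Pi^\perp$ has $\Delta(P)=s^2\1$ and satisfies~\eqref{eq:suff}.

\section{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}

We use Cartan's extension theorem~\cite{Hormander} in the following form. If $\Omega\subseteq\mathbb C^m$ is a pseudoconvex open set and $L$ is a complex linear subspace, then every holomorphic function on $\Omega\cap L$ extends holomorphically to $\Omega$.

It suffices to treat $T$. Indeed, $C$ is the map $T$ of the ensemble in which the distinct $\sigma_x$ are replaced by orthogonal pure states. We prove that, for all large $n$ and all $\xi\in E^{\ox n}$,
\begin{equation}\label{eq:claim}
\proj\xi\le\sigma(a)^{\ox n}\ \text{ for all }a\in\cA
\quad\Longrightarrow\quad
\proj\xi\le2^{\delta n}\sigma(w).
\end{equation}
The same implication then holds for any $\omega\ge0$ in place of $\proj\xi$. To see this, given $e$ with $\omega e\ne0$, take $\xi=\omega e/\sqrt{\bra e\omega\ket e}$, which satisfies $\proj\xi\le\omega$ and $|\langle\xi|e\rangle|^2=\bra e\omega\ket e$. The lemma is the case $\omega=\big(\inf_aT_{x^n}(a^{\ox n})\big)\sigma_{x^n}$.

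\emph{Step 1: a pseudoconvex domain.}
Let $E'\cong E$ and $\cK=\bigoplus_{x\in\cX}E\ox E'$. For $u=(u_x)_x\in\cK$, put
\[
g(u)=\inf_{a\in\cA}\sum_xa_x\|u_x\|^2,\qquad\Omega=\{u:g(u)<1\}.
\]
The function $g$ is upper semicontinuous, being an infimum of continuous functions. It is lower semicontinuous because it is monotone and homogeneous in the numbers $\|u_x\|^2$. Its sublevel sets are bounded because $\cA$ is bounded below.

The set $\{\ln a:a\in\cA\}$ is convex, and $\ln\sum_xe^{\ln a_x+t_x}$ is jointly convex in $\ln a$ and $(t_x)_x$. Its infimum over $a$ is therefore a convex nondecreasing function of $(t_x)_x$. Substituting the plurisubharmonic functions $t_x=\ln\|u_x\|^2$ shows that $\ln g$ is plurisubharmonic. Hence $\Omega$ is pseudoconvex.

\emph{Step 2: extension of polynomials.}
Define the injective linear map $\iota:E\ox E'\to\cK$ by $\iota z=(\sigma_x^{1/2}z)_x$, and let $L$ be its range. Fix $0<\lambda<1$. The set $\{g\le\lambda^2\}$ is compact in $\Omega$.

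Restriction from $\Omega$ to $\Omega\cap L$ is a continuous surjection between Fr\'echet spaces of holomorphic functions, and so it is open. Thus there is a constant $c$, independent of $n$, such that every holomorphic $h$ on $\Omega\cap L$ with $|h|\le1$ has an extension bounded by $c$ on $\{g\le\lambda^2\}$.

If $h$ is a homogeneous polynomial of degree $n$, we replace its extension $\tilde h$ by
\[
H(u)=\frac1{2\pi}\int_0^{2\pi}e^{-in\theta}\,\tilde h(e^{i\theta}u)\,d\theta .
\]
This is a homogeneous polynomial of degree $n$ that extends $h$. By homogeneity, $|H|\le c\lambda^{-n}$ on $\Omega$.

\emph{Step 3: the polynomial of a vector.}
Let $\xi$ satisfy the hypothesis of~\eqref{eq:claim}. As in the postselection technique~\cite{CKR09}, average $\proj\xi$ over permutations and let $\zeta\in\operatorname{Sym}^n(E\ox E')$ be the canonical purification of the average. Then $\bra\zeta Z\ket\zeta=\bra\xi Z\ket\xi$ for every permutation-invariant $Z$ on $E^{\ox n}$. In particular, $\bra\zeta(\sigma(a)^{-1})^{\ox n}\ket\zeta\le1$ for all $a\in\cA$.

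Define $h(\iota z)=\langle\zeta|z^{\ox n}\rangle$. The Cauchy--Schwarz inequality gives
\[
|h(\iota z)|^2\le\inf_{a\in\cA}\bra z\sigma(a)\ket z^n=g(\iota z)^n .
\]
So Step~2 applies. Write $H(u)=\langle\eta|u^{\ox n}\rangle$ with $\eta\in\operatorname{Sym}^n\cK$, and let $\eta_{x^n}\in(E\ox E')^{\ox n}$ be the components of $\eta$. The vectors $z^{\ox n}$ span the symmetric subspace and $H$ extends $h$, so that
\begin{equation}\label{eq:lift}
\zeta=(\iota^\dagger)^{\ox n}\eta=\sum_{x^n}\sigma_{x^n}^{1/2}\eta_{x^n}.
\end{equation}

\emph{Step 4: the estimate.}
Let $D_n=\dim\operatorname{Sym}^n\cK$, which is polynomial in $n$. The average of $\proj u^{\ox n}$ over unit vectors is the symmetric projector divided by $D_n$. Hence every symmetric $\eta'$ satisfies
\[
\|\eta'\|^2\le D_n\sup_{\|u\|<1}|\langle\eta'|u^{\ox n}\rangle|^2 .
\]
For $a\in\cA$, the ellipsoid $\sum_xa_x\|u_x\|^2<1$ lies in $\Omega$. Rescaling it to the unit ball gives
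\[
\sum_{x^n}\frac{\|\eta_{x^n}\|^2}{(a^{\ox n})_{x^n}}\le D_nc^2\lambda^{-2n}.
\]
We restrict this sum to one type class, optimize over $a$, and add the results for the at most $(n+1)^d$ type classes. This gives
\[
\sum_{x^n}\frac{\|\eta_{x^n}\|^2}{w_{x^n}}\le\Lambda_n\coloneqq(n+1)^dD_nc^2\lambda^{-2n}.
\]
By~\eqref{eq:lift} and the Cauchy--Schwarz inequality, $|\langle\zeta|f\rangle|^2\le\Lambda_n\bra f\sigma(w)\ket f$ for every vector $f$. The operator $\sigma(w)$ is invertible and permutation invariant, and so
\[
\bra\xi\sigma(w)^{-1}\ket\xi=\bra\zeta\sigma(w)^{-1}\ket\zeta\le\Lambda_n .
\]
Choosing $\lambda$ with $\lambda^{-2}<2^\delta$ proves~\eqref{eq:claim} for all large $n$.

\section{Proof of Proposition~\ref{prop:achieve}}\label{app:achieve}

We combine two vectors. The first is balanced on a set $\cU$ of sequences but is exponentially small. The second has weight close to one, is balanced wherever it exceeds the first on $\cU$, and is negligible outside $\cU$. The following lemma lets us discard the negligible part.

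For a nonempty set $\cU$ of letters or sequences, let $\Pi_\cU$ be the support projector of $\sigma(1_\cU)$. Let $\kappa(\cU)$ be the largest $\kappa\in(0,1]$ with $\sigma(1_\cU)\ge\kappa\Pi_\cU$.

\begin{lemma}[Discarding small weights]\label{lem:discard}
Let $z\ge0$ and $w\ge z1_\cU$. If
\[
\sum_{x\notin\cU}z_x\le\varepsilon\,\kappa(\cU)\min_{x\in\cU}w_x ,
\]
then $F(z)\le(1+\varepsilon)F(w)$ on $\cU$.
\end{lemma}

\begin{proof}
For $x\in\cU$, compress the inequality $T_x(z)\sigma_x\le\sigma(z)$ by $\Pi_\cU$. This gives
\[
T_x(z)\sigma_x\le\sigma(w)+\Big(\sum_{x'\notin\cU}z_{x'}\Big)\Pi_\cU\le(1+\varepsilon)\sigma(w).
\]
Also $C_x(z)\le C_x(w)+\varepsilon w_x\le(1+\varepsilon)C_x(w)$.
\end{proof}

Fix $0<R<E^b$ and $\delta>0$. For large $n$ we construct $0\le w\le p^{\ox n}$ with
\begin{equation}\label{eq:goal}
F(w)\ge2^{(R-2\delta)n-1}w,\qquad\|w\|_1\to1 .
\end{equation}
Since $R$ and $\delta$ are arbitrary, this proves the proposition.

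\emph{Step 1: growth rates of letters.}
Define
\[
\chi_x=\limsup_{t\to\infty}\frac1t\log F^t(p)_x\in[0,\log d],
\qquad S_x=\{x':\chi_{x'}\ge\chi_x\}.
\]
The pairs $(F^t(p),t)\in\cB$ show that $\max_x\chi_x\ge E^b$. We claim that for each $x$ there is $0\le b^x\le p$ with support $S_x$ and
\begin{equation}\label{eq:bx}
F(b^x)\ge2^{\chi_x-\delta}b^x .
\end{equation}
Choose $\theta\in(\chi_x-\delta,\chi_x)$ larger than every $\chi_{x'}$ with $x'\notin S_x$. Put $z^m=\sum_{t=0}^m2^{-\theta t}F^t(p)$. As $m\to\infty$, the entries of $z^m$ tend to infinity on $S_x$ and stay bounded elsewhere. Superadditivity gives $F(z^m)\ge2^\theta(z^m-p)$. Lemma~\ref{lem:discard} then gives
\[
F(z^m1_{S_x})\ge(1-o(1))\,2^\theta z^m1_{S_x}.
\]
For large $m$, a small multiple of $z^m1_{S_x}$ satisfies the claim.

\emph{Step 2: a small balanced vector.}
Let
\[
\cU=\Big\{x^n:\sum_j\chi_{x_j}\ge(R-\delta)n\Big\},
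\qquad
v=\max_{x^n\in\cU}\ b^{x_1}\ox\cdots\ox b^{x_n}.
\]
The set $\cU$ is nonempty, and it contains $S_{x_1}\times\cdots\times S_{x_n}$ whenever it contains $x^n$. Thus $v\le p^{\ox n}$ has support $\cU$, and $v\ge(\min_xb^x_x)^n$ there. By~\eqref{eq:bx}, multiplicativity, and monotonicity,
\begin{equation}\label{eq:v}
F(v)\ge2^{(R-2\delta)n}v .
\end{equation}

Put $\kappa_0=\min_x\kappa(S_x)$. For each $x^n\in\cU$ we have $\sigma(1_\cU)\ge\kappa_0^n\bigotimes_j\Pi_{S_{x_j}}$. The sets $S_x$ are nested, so these product projectors commute. Their ranges span the range of $\Pi_\cU$, so their sum is at least $\Pi_\cU$. Averaging over $x^n\in\cU$ gives $\kappa(\cU)\ge(\kappa_0/d)^n$. Hence there is a constant $\ell\ge1$, independent of $n$, with
\begin{equation}\label{eq:floor}
\kappa(\cU)\min_\cU v\ge2^{-\ell n}.
\end{equation}

\emph{Step 3: an envelope of bounded depth.}
Fix an integer $N$, independent of $n$, so large that
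\[
N\delta/2\ge\ell+\log d,\qquad F^N(p)_x\le2^{N(\chi_x+\delta/2)}\ \text{ for all }x.
\]
For $m\in\{N,N+1\}$, put
\[
\cA_m=\{2^{-Rt}y:(y,t)\in\cB,\ t\le m\},
\qquad
u_m=\inf_{a\in\cA_m}a^{\ox n}\le p^{\ox n}.
\]
We need three properties of $u_N$.

First, $\|u_N\|_1\to1$. Let $x^n$ have empirical distribution $\nu\ge(R/E^b)p$. For every $(y,t)\in\cB$, the inequality $y\ge p$ gives
\[
\sum_x\nu_x\log\frac{y_x}{p_x}\ge\frac R{E^b}J(y)\ge Rt .
\]
So $u_N$ equals $p^{\ox n}$ at $x^n$. Since $R<E^b$, such sequences have probability tending to one.

Second, $u_N$ is negligible outside $\cU$. The element $2^{-RN}F^N(p)\in\cA_N$ shows that $u_N\le2^{-nN\delta/2}$ there. Hence
\begin{equation}\label{eq:outside}
\sum_{x^n\notin\cU}(u_N)_{x^n}\le2^{-\ell n}.
\end{equation}

Third, $u_N$ is balanced wherever it is not too small. The set $\cA_N$ is closed under weighted geometric means and bounded below by $2^{-RN}p$. Lemma~\ref{lem:envelope} and the second rule in~\eqref{eq:rules} give, for large $n$,
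\[
F(u_N)\ge2^{-\delta n}\inf_{a,a'\in\cA_N}\left(\sqrt{C(a)T(a')}\right)^{\ox n}\ge2^{(R-\delta)n}u_{N+1}.
\]
Let $\lambda=N/(N+1)$. If $a\in\cA_{N+1}$, then $a^\lambda p^{1-\lambda}\in\cA_N$. Since $p\le1$, it follows that $u_{N+1}\ge u_N^{1+1/N}$. Using $\ell/N\le\delta$, we obtain
\begin{equation}\label{eq:u}
F(u_N)\ge2^{(R-2\delta)n}u_N\quad\text{wherever }u_N\ge2^{-\ell n}.
\end{equation}

\emph{Step 4: combination.}
Let $w=\max\{v,u_N1_\cU\}\le p^{\ox n}$. The first property and~\eqref{eq:outside} give $\|w\|_1\to1$.

At a sequence where $w=v$, monotonicity and~\eqref{eq:v} give the inequality in~\eqref{eq:goal}. Every other sequence lies in $\cU$ and has $w=u_N>v\ge2^{-\ell n}$. By~\eqref{eq:floor} and~\eqref{eq:outside}, Lemma~\ref{lem:discard} applies with $z=u_N$ and $\varepsilon=1$. Together with~\eqref{eq:u}, it gives
\[
F(w)\ge\tfrac12F(u_N)\ge2^{(R-2\delta)n-1}w
\]
at that sequence. This proves~\eqref{eq:goal}.

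\end{document}
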